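# The Limit Laws of Mode Estimators with Asymptotically Logarithmic Noise

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider continuous Gaussian processes with stationary increments whose variograms, after subtraction of constants, converge to a logarithm (locally uniformly away from the origin and in mean near it). Nothing else is assumed about their fine structure. If the location of the maximum of the process minus a parabola is tight, then all its limit laws belong to a single one-parameter family. These laws are the mean spectral measures of semi-infinite tridiagonal matrices from the Gaussian beta ensembles, and every member of the family occurs. The result is applied to kernel estimators of the mode whose kernel has a slowly varying mean-square modulus of continuity. For an explicit class of such kernels, smooth densities, and polynomial bandwidths $a$ above $n^{-1/5}$, the error has order $(na)^{-1/4}$ up to a slowly varying factor, and its limit law has kurtosis $11/4$.

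## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ with mode $\theta$, and let $\theta_n$ be the smallest maximizer of

$$f_n(t)=\frac1{na}\sum_{i=1}^n K\Big(\frac{t-X_i}{a}\Big),\qquad a=a_n .$$

The distribution of $\theta_n$ depends on the roughness of the kernel, which is measured by

$$\omega(\delta)=\tfrac12\int [K(x+\delta)-K(x)]^2dx. \tag{1.1}$$

Parzen (1962) obtains a normal limit for smooth kernels. For the uniform kernel Chernoff (1964) obtains the location of the maximum of Brownian motion minus a parabola. Eddy (1982) joins these cases by considering kernels with $\omega(\delta)$ of order $\delta^{2-\alpha}$, $0\le\alpha\le1$. He shows that $f_n$, rescaled near $\theta$, converges weakly to a Gaussian process, which is a fractional Brownian motion of index $1-\alpha/2$ minus a parabola. The law of its maximizer is identified only for $\alpha=0$ and $\alpha=1$.

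This scale of roughness ends at $\alpha=2$, where $\omega$ is slowly varying. The method of weak convergence fails there. The rescaled noise has a logarithmic covariance and unbounded variance, so there is no continuous limit process to maximize.

Fyodorov, Le Doussal and Rosso (2010) use the replica method and a freezing conjecture to predict the moments of the maximizer of a logarithmically correlated process minus a parabola; see also Fyodorov and Le Doussal (2016). Rigorous results on the extremes of such processes include those of Madaule (2015), Biskup and Louidor (2016), and Ding, Roy and Zeitouni (2017). They require the covariance to be logarithmic on all scales down to a cutoff. Maillard and Zeitouni (2016) treat a branching model in which the variance changes with the scale in a prescribed way. Some such hypothesis is unavoidable for the value of the maximum, to which all scales contribute.

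The aim here is to show that no such hypothesis is needed for the location. If the covariance is asymptotically logarithmic on the scale of the parabola, then all finer scales together affect the limit law through one number, its variance. Theorem 2.1 gives the complete list of limit laws. Theorem 5.1 transfers the result to $\theta_n$, and Theorem 5.2 evaluates the variance for a class of kernels.

The proof has three steps.

1. Seen from a suitably randomized maximizer, the process has a log-concave density with respect to its original law. This makes certain linear statistics concentrate, and yields the identities of Ghirlanda and Guerra (1998) without the usual perturbation of the model. Arguin and Zindy (2014) derive such identities for a particular logarithmic field from its free energy.
2. The line is cut and one half is translated. This leaves the fine structure intact and changes the covariance by an explicit amount. Letting the translation tend to zero gives a closed system of equations.
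3. The system is solved by the matrices of Dumitriu and Edelman (2002), read from the far end as in Breuer, Forrester and Smilansky (2007). Chhaibi and Najnudel (2019) found a related link between random matrices and logarithmic fields on the circle.

## 2. The Limit Laws

Let $Y_n$ be centered Gaussian processes on the line with continuous paths, stationary increments and $Y_n(0)=0$. Put

$$\psi_n(t)=\tfrac12EY_n(t)^2,\qquad U_n(t)=Y_n(t)-t^2/2,\qquad T_n=\arg\max U_n .$$

The maximum exists because $Y_n(t)=o(t^2)$. It is a.s. unique, because the maximizer of $U_n(t)+st$ is unique for almost every $s$ and the probability of uniqueness does not depend on $s$. The only assumption on the covariance is

$$\psi_n(t)-\psi_n(1)\to2\log t\quad\text{locally uniformly on }(0,\infty)\text{ and in }L^1(0,1).\tag{2.1}$$

For $Q\ge2$ write $Q=\tau+1/\tau$ with $\tau\ge1$. Let $J$ be the semi-infinite symmetric tridiagonal matrix with independent entries

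$$J_{jj}\sim\mathcal N(0,1/\tau),\qquad J_{j,j+1}=(\Gamma_j/\tau)^{1/2},\qquad j\ge1,$$

where $\Gamma_j$ is a gamma variable with shape $\tau^2j$ and scale 1. By Carleman's criterion $J$ is a.s. essentially self-adjoint. Let $\mathcal L_Q$ be the expectation of its spectral measure at the first coordinate. Its $k$th moment is $E(J^k)_{11}$. The first even moments are

$$Q,\qquad 3Q^2-1,\qquad 15Q^3-13Q,$$

so the kurtosis is $3-Q^{-2}$. These agree with the replica moments of Fyodorov, Le Doussal and Rosso at temperature $\tau$.

**Theorem 2.1.** *Suppose that (2.1) holds and that $\{T_n\}$ is tight. Then every limit law of $T_n$ is $\mathcal L_Q$ for some $Q\ge2$. Along any subsequence on which $ET_n^2\to Q$, the variables $T_n$ converge to $\mathcal L_Q$ in law and in all moments.*

Proposition 5.1 shows that every $Q\ge2$ occurs.

The laws $\mathcal L_Q$ will be recognized by the following lemma. For a random probability measure $\mu$, let $\kappa[h_1,\dots,h_k]$ be the expectation of the joint cumulant of the functions $h_1,\dots,h_k$ under $\mu$. Abbreviate this list by $h$. Put

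$$D_v(x,y)=\frac{v(x)-v(y)}{x-y}.$$

If $D_v(x,y)=\sum_j u_j(x)\tilde u_j(y)$, write $\kappa[D_v,h]=\sum_j\kappa[u_j,\tilde u_j,h]$.

**Lemma 2.1.** *Let $\tau>0$, and let $E\mu$ have finite moments. Suppose that for all $k\ge1$ and all polynomials $v,h_1,\dots,h_k$,*

$$\tau\kappa[xv,h]=(1+\tau^2)\kappa[v',h]-\kappa[D_v,h]+\tau^2\sum_{i=1}^k\kappa[h_1,\dots,vh_i',\dots,h_k].\tag{2.2}$$

*Then $E\mu$ has the moments of $\mathcal L_Q$, where $Q=\tau+1/\tau$. These moments are polynomials in $Q$.*

*Proof.* Take monomial entries and call their total degree the weight. A cumulant with at least two entries vanishes if one of them is constant, and $\kappa[1]=1$. Equation (2.2) expresses every $\kappa$ with at least two entries through terms of smaller weight.

For a single entry $x^j$, $j\ge1$, compute $\kappa[x^{j+1},x]$ twice, from $(v,h)=(1,x^{j+1})$ and from $(v,h)=(x^j,x)$. Comparison gives

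$$\tau^2j\,\kappa[x^j]=(1+\tau^2)j\,\kappa[x^{j-1},x]-\kappa[D_{x^j},x].$$

The terms on the right have weight $j$ and at least two entries. By induction (2.2) has at most one solution. If each cumulant with $k$ entries is divided by $\tau^{k-1}$, the equations involve $\tau$ only through $Q$, and the recursion produces polynomials in $Q$.

It remains to verify (2.2) for the spectral measure of $J$. Consider the $N\times N$ tridiagonal matrix with standard normal diagonal and with squared off-diagonal entries gamma of shape $q(N-j)$, all independent. Let $\nu=\sum w_i\delta_{\lambda_i}$ be its spectral measure. Dumitriu and Edelman (2002) show that the eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^{2q}e^{-\sum\lambda_i^2/2}$, and that the weights are an independent Dirichlet$(q,\dots,q)$ vector. The Dirichlet identity $E(\sum w_ic_i)^{-Nq}=\prod c_i^{-q}$ gives

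$$\mathcal Z(g):=E\,\nu(e^g)^{-Nq}=E\exp\Big(-q\sum g(\lambda_i)\Big),$$

as formal power series in the coefficients of a polynomial $g$. Integration by parts along the vector field $(v(\lambda_i))_i$ gives

$$\mathcal Z''(g)[D_v]=\mathcal Z'(g)\big[(1-q)v'-xv-qvg'\big].\tag{2.3}$$

Each moment of $\nu$ is, for large $N$, a fixed polynomial in finitely many diagonal and squared off-diagonal entries. Gamma moments are polynomials in the shape. Hence each coefficient of $\mathcal Z$ is, for large $N$, a polynomial in $(N,q)$, and (2.3) is an identity between these polynomials.

Set $q=-\tau^2$ and differentiate at $N=0$. The shapes become $\tau^2j$. The derivative of $\mathcal Z$ is $\tau^2E\log\nu_\infty(e^g)$, where $\nu_\infty$ is the spectral measure of $\sqrt\tau J$. This series therefore satisfies (2.3). Differentiating at $g=0$ and rescaling by $\sqrt\tau$ gives (2.2). ∎

## 3. Weak Convergence of a Randomized Maximizer

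The hypotheses of Theorem 2.1 are in force in this section and the next. The index $n$ is often suppressed. Three standard facts will be used.

* Integrating a log-concave function in some of its variables, against Lebesgue measure or a Gaussian measure, preserves log-concavity (Prékopa (1973), Borell (1974)). A density equal to $e^{-s^2/2\sigma^2}$ times a log-concave function has variance at most $\sigma^2$ (Brascamp and Lieb (1976)).
* Symmetric log-concave laws giving mass at least $1/2$ to a fixed bounded interval have uniformly exponential tails. Their weak limits are log-concave.
* If centered Gaussian processes satisfy $E[A(s)-A(t)]^2\le E[B(s)-B(t)]^2$, then $E\max(A+p)\le E\max(B+p)$ for every deterministic $p$. This is the Sudakov–Fernique inequality; see Chatterjee (2005).

**Band processes.** Write

$$\psi_n(t)=d_nt^2+\int_{(0,\infty)}(1-\cos\lambda t)\,S_n(d\lambda).$$

Let $\chi$ be even, smooth and compactly supported, with $\hat\chi\ge0$ and $\int\chi=\int t^2\chi=0$. Then $-\psi_n*\chi$ is the cosine transform of $\hat\chi S_n$. By (2.1) and the continuity theorem, $S_n(d\lambda)\to2\,d\lambda/\lambda$ vaguely on $(0,\infty)$.

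For a band $B=[A,A\Lambda]$ with $A\ge1$ and $\Lambda\ge2$, let $\xi$ be the stationary component of $Y_n$ with spectrum in $B$, divided by $S_n(B)$. Then $\xi(s)$ is a fixed linear functional of $Y_n(s+\cdot)-Y_n(s)$, and

$$\operatorname{Var}\xi(s)=\frac1{S_n(B)}\to\frac1{2\log\Lambda},\qquad \operatorname{Cov}[\xi(s),Y_n(t)-Y_n(s)]=\rho_n(t-s)-1.$$

Here $\rho_n$ is the correlation function of $\xi$. It converges locally uniformly to

$$\rho(t)=\frac1{\log\Lambda}\int_A^{A\Lambda}\cos\lambda t\,\frac{d\lambda}\lambda,\qquad |\rho(t)|\le\frac2{A|t|\log\Lambda}.\tag{3.1}$$

On an interval of length $1/(A\Lambda)$ the supremum of $S_n(B)^{1/2}|\xi|$ is sub-Gaussian with absolute constants. A union bound over such intervals and Jensen's inequality give, for any random point $x$ with $E|x|\le L$,

$$E|\xi(x)|\le C\big[\log(A\Lambda(2+L))/S_n(B)\big]^{1/2}.\tag{3.2}$$

**The randomized maximizer.** Fix $\beta\ge1$ and $0<r\le1$, and put $\ell=r/\sqrt\beta$. Define

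$$V(y)=\max_x\Big[U(x)-\frac{(x-y)^2}{2r^2}\Big],\qquad G_n(dy)=\frac{e^{\beta V(y)}dy}{\int e^{\beta V}}.$$

For almost every $y$ the maximum is attained at a single point $x(y)$. Given $Y_n$, let $y^1,y^2,\dots$ be independent with law $G_n$, and put $x^i=x(y^i)$.

**Lemma 3.1.** *The laws of $x^1$ and $T_n$ are symmetric and log-concave. Moreover*

$$E(x^1-y^1)^2\le\ell^2,\qquad \operatorname{Var}\xi(x^1)\le1/S_n(B).$$

*Proof.* For $\beta'\ge\beta$ define

$$V_{\beta'}(y)=\frac1{\beta'}\log\int e^{\beta'[U(x)-(x-y)^2/2r^2]}dx.$$

Draw $y$ with density proportional to $e^{\beta V_{\beta'}}$. Then draw $x$ with density proportional to the integrand above. As $\beta'\to\infty$, the triple $(x,y,Y)$ converges in law to $(x^1,y^1,Y)$.

Put $z=y-x$ and $\tilde Y=Y(x+\cdot)-Y(x)$. Since $U(x+w)-U(x)=\tilde Y(w)-xw-w^2/2$,

$$V_{\beta'}(x+z)-U(x)=-\frac{z^2}{2r^2}+\Psi(x,z,\tilde Y),$$

where

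$$\Psi=\frac1{\beta'}\log\int\exp\Big\{\beta'\Big[\tilde Y(w)-xw+\frac{zw}{r^2}-\frac{w^2}2-\frac{w^2}{2r^2}\Big]\Big\}dw .$$

The function $\Psi$ is jointly convex. Let $P$ be the law of $Y$. By stationarity of the increments, $(x,z,\tilde Y)$ has the following density with respect to $dx\,dz\,P(d\tilde Y)$:

$$e^{-z^2/2\ell^2}\;\frac{e^{-(\beta'-\beta)\Psi(x,z,\tilde Y)}}{\int e^{-u^2/2\ell^2+\beta\Psi(x,u,\tilde Y)}du}.$$

The fraction is log-concave in $(x,z,\tilde Y)$.

Now $\xi(x)$ is a linear functional of $\tilde Y$. Under $P$, split $\tilde Y$ into its regression on this functional and an independent remainder, and integrate out the remainder. The density of $(x,z,\xi)$ is then $\exp(-z^2/2\ell^2-S_n(B)\xi^2/2)$ times a log-concave function. Symmetry follows by reflection, and the assertions about $x^1$ follow as $\beta'\to\infty$. For $T_n$, take $\beta'=\beta\to\infty$. ∎

For Brownian motion the log-concavity of the maximizer is due to Balabdaoui and Wellner (2014). The lemma shows in particular that all moments of the tight sequence $T_n$ are bounded.

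**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that, for fixed $\beta$ and $r$, each of the events*

$$\{|x^1-T_n|>5\ell\},\qquad \{U_n(t)\ge U_n(T_n)-1/\beta\ \text{ for some }t\text{ with }|t-T_n|>8\ell\}$$

*has probability at most $C_0/\beta+o(1)$ as $n\to\infty$.*

*Proof.* The first step is to show that $x^1$ is tight. Completing the square gives

$$V(y)=W(y)-\frac{y^2}{2(1+r^2)},\tag{3.3}$$

where $W$ has stationary increments and $W'(y)=r^{-2}[x(y)-y/(1+r^2)]$. The bracket is distributed as the maximizer of $Y(t)-(1+r^{-2})t^2/2$, whose modulus is at most $|T_n|$. Therefore

$$|W(y)-W(0)|\le(1+y^2)^{3/4}\int|W'(s)|(1+s^2)^{-3/4}ds,$$

and the integral is bounded in $L^1$. Thus $y^1$ is tight. By Lemma 3.1, $\sup_nE|x^1|<L$ for some $L=L(\beta,r)$.

The second step is to compare two samples. Take $A=1/\ell$ and $\Lambda=e^4A(2+L)$. For finite $\beta'$, Gaussian integration by parts gives

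$$E\xi(x)=\beta E[1-\rho_n(x-x')]+(\beta'-\beta)E[1-\rho_n(x-x'')].$$

Here $x'$ is an independent copy of $x$ given $Y$, and $x''$ is an independent copy given $(Y,y)$. Drop the last term, which is nonnegative, apply (3.2), and let $\beta'\to\infty$. This yields $\beta E[1-\rho_n(x^1-x^2)]\le C$ for large $n$, with $C$ absolute. By (3.1), $\rho(t)\le1/2$ for $|t|\ge\ell$. So tightness gives

$$\limsup_n E\epsilon\le 2C/\beta,\qquad\text{where }\ \epsilon=P(|x^1-x^2|>\ell\mid Y).$$

The last step is deterministic. Suppose $\epsilon\le1/13$. There is a point $x^*$ such that $F=\{y:|x(y)-x^*|\le\ell\}$ has $G_n(F)\ge1-\epsilon$. Put $M=U(T)$. Since $\beta[V(y)-M]\le-(y-x(y))^2/2\ell^2$,

$$(1-\epsilon)\int e^{\beta(V-M)}\le\int_Fe^{\beta(V-M)}\le5\ell.$$

Let $U(t)\ge M-1/\beta$. For $|y-t|\le\ell$ one has $\beta[V(y)-M]\ge-3/2$, which forces $|x(y)-y|\le2\ell$. It also gives

$$G_n([t-\ell,t+\ell])\ge\tfrac25e^{-3/2}(1-\epsilon)>\epsilon.$$

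Hence this interval meets $F$, and $|t-x^*|\le4\ell$. This applies in particular to $t=T$. So the second event does not occur, and the first has conditional probability at most $\epsilon$. In all cases both events have probability at most $13E\epsilon$. ∎

From now on fix $\beta\ge8C_0$, and let $r=r_n\to0$ so slowly that, for large $n$,

$$P(|x^1-T_n|>5r_n)\le2C_0/\beta.\tag{3.4}$$

By Lemma 3.1, $x^1$ has uniformly exponential tails and $x^1-y^1\to0$ in $L^2$. Pass to a subsequence on which $G_n$ converges in law to a random probability measure $G$. The measure $EG$ is log-concave.

By (3.3), multiplying $G_n$ by $e^{\beta sy}$ and normalizing has the same effect, in law, as translating it by $s(1+r^2)$. Differentiating the mean in $s$ shows that the expected variance of $G_n$ is $(1+r^2)/\beta$. In the limit,

$$E\operatorname{Var}(G)=1/\beta.\tag{3.5}$$

In particular $EG$ is nondegenerate and so has a density.

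**Lemma 3.3.** *There are a constant $\tau\in(0,\infty)$ and a nonatomic random probability measure $\mu$, coupled with $G$, such that $E\mu=EG$ and the following hold. For each Borel set $D$, a.s. $G(D)>0$ if and only if $\mu(D)>0$. For each Borel function $g$ that is bounded above (the value $-\infty$ is allowed),*

$$\beta^{-1}E[\log G(e^{\beta g})\mid\mu]=\tau\log\mu(e^{g/\tau})\quad\text{on }\{\mu(e^{g/\tau})>0\}.\tag{3.6}$$

*Proof.* Use the band $[1,\Lambda]$. Let $F=F(y^1,\dots,y^k)$ be bounded and continuous. The derivative of $V(y)$ with respect to the path is evaluation at $x(y)$, so integration by parts gives

$$E[F\xi(y^1)]=\beta E\Big[F\cdot\Big(\sum_{i\le k}\rho_n(x^i-y^1)-k\rho_n(x^{k+1}-y^1)\Big)\Big].\tag{3.7}$$

For fixed $\Lambda$ the moments of $\sup_t|\xi'(t)|/(1+|t|)$ are bounded in $n$. Thus $\xi(y^1)-\xi(x^1)\to0$ in $L^1$. By Lemma 3.1, the left side of (3.7) differs from $EF\cdot E\xi(y^1)$ by at most $\|F\|_\infty(2\log\Lambda)^{-1/2}+o(1)$.

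Evaluate $E\xi(y^1)$ by (3.7) with $F=1$ and $k=1$. Let $n\to\infty$ and then $\Lambda\to\infty$. By (3.1), $\rho$ tends to the indicator of $\{0\}$. For samples $y^i$ from $G$, and with $m=P(y^1\ne y^2)$, the result is

$$P(y^{k+1}=y^i\mid y^1,\dots,y^k)=\frac{\#\{j\le k:y^j=y^i\}-m}{k},\qquad i\le k.\tag{3.8}$$

Here $m>0$ by (3.5) and $m\le1/2$ by (3.4). By (3.8), the partition of the indices according to equal values is the Chinese restaurant process with parameters $(m,0)$; see Pitman (2006, Chaps. 3 and 4).

Let $\pi_k$ be the law of $(y^1,\dots,y^k)$ given that these values are distinct. It is symmetric. The laws $\pi_k$ are consistent, because (3.8) makes the probability of a new value independent of the old values.

Given any partition with $k$ blocks, the block values have law $\pi_k$. Indeed, by exchangeability one may list a representative of each block first, and by (3.8) the probabilities of the remaining steps do not depend on the values.

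The distinct values therefore form an exchangeable sequence independent of the partition. Let $\mu$ be its de Finetti measure. It is nonatomic because the values are distinct. Thus

$$G=\sum_ie_i^{-1/m}\delta_{t_i}\Big/\sum_ie_i^{-1/m},$$

where $(e_i)$ is a unit Poisson process on $(0,\infty)$ and, independently of it, the $t_i$ are i.i.d. with law $\mu$ given $\mu$.

For bounded $u\ge0$, and given $\mu$, the sum $\sum e_i^{-1/m}u(t_i)$ has the law of $\mu(u^m)^{1/m}\sum e_i^{-1/m}$. The logarithm of this stable variable is integrable, so (3.6) holds with $\tau=1/(\beta m)$. ∎

## 4. Asymptotic Distribution of the Location of the Maximum

The subsequence, $\beta$, $\tau$ and $\mu$ are those of Lemma 3.3. For a function $F$ on a closed set $D$ define

$$\Phi_D(F)=\frac1\beta\log\int\sup_{x\in D}e^{\beta F(x)-(x-y)^2/2\ell^2}dy,\qquad \ell=r_n/\sqrt\beta\to0.$$

**Lemma 4.1.**

(i) *For compact $D$, the Sudakov–Fernique inequality holds with $\Phi_D$ in place of the maximum.*

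(ii) *Let $D$ consist of two compact sets lying on opposite sides of an interval of fixed length $\eta$. Moving the right-hand set further right, together with the values of $F$, changes $\Phi_D(F)$ by $o(1)$, uniformly in $F$ and $D$.*

(iii) *Let $D$ be the complement of a bounded open interval, and let $D_n$ be its intersection with intervals increasing to the line. If $g$ is continuous and bounded above on $D$, then*

$$\exp\{\beta[\Phi_{D_n}(U_n+g)-\Phi_{\mathbb R}(U_n)]\}-G_n(1_De^{\beta g})\to0\quad\text{in probability}.$$

*Proof.* (i) Let $(y_j,s_j)$ be an independent Poisson process with intensity $\beta e^{-\beta s}dy\,ds$, and put $\Xi(x)=\sup_j[s_j-(x-y_j)^2/2r^2]$. Then $\max_D(F+\Xi)$ is a Gumbel variable with location $\Phi_D(F)$ and scale $1/\beta$. Apply the inequality conditionally on $\Xi$.

(ii) The quantity $e^{\beta\Phi_D}$ is at least $\sqrt{2\pi}\,\ell e^{\beta\max F}$. It differs from the sum of the corresponding quantities for the two sets by at most $e^{\beta\max F}\int_{|u|\ge\eta/2}e^{-u^2/2\ell^2}du$. Each summand is invariant under translation.

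(iii) The exponential is at least $\int1_{D_n}(x(y))e^{\beta g(x(y))}G_n(dy)$. For an upper bound, split the supremum according to whether $|x-y|\le\epsilon$.

The near part is at most the $G_n$-integral of the supremum of $1_De^{\beta g}$ over $[y-\epsilon,y+\epsilon]$.

For the far part use $e^{-u^2/2\ell^2}\le e^{-\epsilon^2/4\ell^2}e^{-u^2/4\ell^2}$ when $|u|>\epsilon$. The last factor is $\sqrt2$ times an average of translates of $e^{-u^2/2\ell^2}$. So the far part is at most $\sqrt2\,e^{\beta\sup g-\epsilon^2/4\ell^2}\to0$.

Since $x^1-y^1\to0$ and $EG$ has no atoms, the two bounds agree as $\epsilon\to0$. ∎

Let $\mu_g$ be the probability measure proportional to $e^{g/\tau}\mu$.

**Lemma 4.2.** *For $v,g\in C_c^\infty$, the quantity*

$$E\Big[\tau\mu_g(v')+\mu_g\big(v\cdot(g'-x)\big)+\frac1\tau\iint D_v\,d\mu_g\,d\mu_g\Big]\tag{4.1}$$

*does not depend on $g$.*

*Proof.* The first step is an identity for one cut. Fix $z$ and $0<\eta<1$, and set

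$$D^0=\mathbb R\setminus(z,z+\eta),\qquad D^1=\mathbb R\setminus(z,z+2\eta),\qquad \pi(x)=x+\eta1_{\{x>z\}}.$$

Then $\pi$ maps $D^0$ onto $D^1$. Put $d(x)=|x-z-\eta/2|$. Let $\zeta$ be a centered Gaussian process on $D^0$, independent of everything else, with covariance

$$\log\Big(1+\frac\eta{d(x)+d(y)}\Big)=\int_0^\infty e^{-\lambda d(x)}e^{-\lambda d(y)}\,\frac{1-e^{-\lambda\eta}}\lambda\,d\lambda .$$

Its paths are continuous and bounded, and its variance is at most $\log2$. Let $\tilde\zeta$ equal $\zeta$ to the right of the cut and $-\zeta$ to the left.

Compare $Y_n\circ\pi+\zeta$ with $Y_n+\tilde\zeta$ on $D^0$. For two points on the same side of the cut, the increments have exactly the same variance. For $x\le z<y$, the variances differ by

$$2[\psi_n(y-x+\eta)-\psi_n(y-x)]-4\log\Big(1+\frac\eta{y-x}\Big).$$

By (2.1) this tends to zero uniformly on $D_n=D^0\cap[-L_n,L_n]$, if $L_n\to\infty$ slowly. A discrepancy of at most $\epsilon$ is absorbed by adding $\sqrt\epsilon$ times a standard normal variable to one side of the cut, and this changes $E\Phi$ by at most $\sqrt\epsilon$. By Lemma 4.1(i), for any continuous deterministic $p$,

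$$E\Phi_{D_n}(Y_n\circ\pi+\zeta+p)-E\Phi_{D_n}(Y_n+\tilde\zeta+p)\to0.\tag{4.2}$$

Take $p=g\circ\pi-\pi(x)^2/2-\operatorname{Var}\zeta(x)/2\tau$. Move the first term to $D^1$ by Lemma 4.1(ii), and subtract (4.2) for $g=0$. The resulting random variable is bounded by $2\|g\|_\infty$. On the event $\mu(D^1)>0$ its limit is given by Lemma 4.1(iii) and (3.6).

To state the outcome, let $w^0$ and $w^1$ be $e^{\tilde\zeta/\tau}$ and $e^{\zeta\circ\pi^{-1}/\tau}$, each divided pointwise by its mean. Put $j=g\circ\pi-g+(x^2-\pi(x)^2)/2$ and

$$\Delta_g(z)=E_\zeta\Big[\log\int_{D^1}w^1d\mu_g-\log\int_{D^0}w^0e^{j/\tau}d\mu_g\Big].$$

Let $\Omega_z=\{\mu([z,z+2\eta])\le1/2\}$. Then

$$\tau\,\big|E[(\Delta_g(z)-\Delta_0(z))1_{\Omega_z}]\big|\le2\|g\|_\infty P(\Omega_z^c).\tag{4.3}$$

Since $\mu$ is nonatomic and $\int\mu([z,z+2\eta])dz=2\eta$,

$$\int P(\Omega_z^c)\,dz\le4\eta\,P\Big(\sup_z\mu([z,z+2\eta])>\tfrac12\Big)=o(\eta).\tag{4.4}$$

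The second step is to find the limit of $\eta^{-1}\int v'(z)\Delta_g(z)1_{\Omega_z}dz$ as $\eta\to0$, for fixed $\nu=\mu_g$.

Let $w$ be $w^0$, $w^1$, or the normalized exponential of a Gaussian interpolation between independent copies of their exponents. Let $N$ be its $\nu$-integral over $D^1$, or over $D^0$ when $w=w^0$. The exponents have covariance $O(\min(1,\eta/|x-y|))$, and $\nu$ is nonatomic. So $N\to1$ in every $L^p$, uniformly in $z$. On $\Omega_z$, Jensen's inequality bounds the negative moments of $N$ by constants depending only on $g$ and $\tau$. Also, $\Omega_z$ holds for all $z$ once $\eta$ is small.

Split $\Delta_g=\mathrm I+\mathrm{II}+\mathrm{III}$, where

$$\mathrm I=E_\zeta\log\frac{\int_{D^1}w^1d\nu}{\int_{D^1}w^0d\nu},\qquad \mathrm{II}=E_\zeta\log\frac{\int_{D^1}w^0d\nu}{\int_{D^0}w^0d\nu},\qquad \mathrm{III}=E_\zeta\log\frac{\int_{D^0}w^0d\nu}{\int_{D^0}w^0e^{j/\tau}d\nu}.$$

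The interpolation formula of Kahane (1985) gives

$$\mathrm I=-\frac1{2\tau^2}\int_0^1\!\iint_{D^1\times D^1}R_z(x,y)\,E_\zeta\Big[\frac{w_s(x)w_s(y)}{N_s^2}\Big]\nu(dx)\nu(dy)\,ds,$$

where $R_z$ is the covariance of $\zeta\circ\pi^{-1}$ minus that of $\tilde\zeta$. Explicitly,

$$R_z(x,y)=\frac{2\eta}{|x-y|}1\{\text{the cut separates }x\text{ and }y\}+O\Big(\frac{\eta^2}{(d(x)+d(y))^2}\Big).$$

The $z$-integral of the error term is $O(\eta^2/(\eta+|x-y|))$. Thus $\eta^{-1}\int|v'(z)R_z|dz$ is bounded, and $\eta^{-1}\int v'(z)R_z\,dz\to2D_v(x,y)$ for $x\ne y$. The expectation in the integrand is bounded on $\Omega_z$. For $x\ne y$ it tends to 1 uniformly in $z$. The diagonal is $\nu\otimes\nu$-null, so I contributes $-\tau^{-2}\iint D_v\,d\nu\,d\nu$.

The identity $\log(1+u/N)=\int_0^1u(N+su)^{-1}ds$ shows that II equals $-\nu([z+\eta,z+2\eta])$ times a factor which is bounded on $\Omega_z$ and tends to 1 uniformly in $z$. So II contributes $-\nu(v')$.

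For $z$ in the support of $v'$ one has $j\le C\eta$, $|j|\le C\eta(1+|x|)$, and $j/\eta\to(g'-x)1_{\{x>z\}}$. By Jensen's inequality, $|\mathrm{III}|\le C\eta\,\nu(1+|x|)$ on $\Omega_z$. By dominated convergence, III contributes $-\tau^{-1}\nu(v\cdot(g'-x))$.

All three terms are dominated by $C\mu(1+|x|)$, which is integrable. Multiply (4.3) by $v'(z)/\eta$ inside the absolute value, integrate in $z$, and use (4.4). This shows that (4.1) has the same value at $g$ as at $0$. ∎

*Proof of Theorem 2.1.* In (4.1) take $g=\tau\sum t_ih_i$ with $h_i\in C_c^\infty$, and differentiate once in each of $t_1,\dots,t_k$ at zero. The measure $E\mu=EG$ has all moments, so the resulting identity extends to polynomials $v,h_i$ by truncation. Since $D_v(x,x)=v'(x)$,

$$\iint D_v\,d\mu_g\,d\mu_g=\mu_g(v')-\sum_j\operatorname{Cov}_{\mu_g}(u_j,\tilde u_j).$$

The identity is therefore (2.2). By Lemma 2.1, $EG$ has the moments of $\mathcal L_{Q(\beta)}$, where $Q(\beta)=\tau+1/\tau\ge2$. As $EG$ has exponential tails, $EG=\mathcal L_{Q(\beta)}$.

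Now suppose that $T_n$ converges in law to $T$ along a subsequence. For each large $\beta$, apply the above along a further subsequence. By (3.4), the Lévy distance between the law of $T$ and $\mathcal L_{Q(\beta)}$ is at most $2C_0/\beta$. All these laws are log-concave, so their moments converge as $\beta\to\infty$. Hence $Q(\beta)\to Q=ET^2\ge2$, and $T$ has the moments of $\mathcal L_Q$. These moments determine its law. The last assertion follows from the uniformly exponential tails of $T_n$. ∎

## 5. Asymptotic Distribution of the Mode Estimator

Let $K$ be a symmetric probability density such that, for some $\gamma>0$ and all $0<h<1$,

$$K(x)\le Ce^{-|x|^\gamma},\qquad |K(x+h)-K(x)|\le C\exp\{-(\log 1/h)^\gamma\}.\tag{5.1}$$

The counterpart for $\alpha=2$ of Eddy's covariance condition is that, for some positive continuous function $c$,

$$\lim_{\delta\to0}\frac{\omega(t\delta)-\omega(\delta)}{c(\delta)}=2\log t,\qquad t>0.\tag{5.2}$$

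Then $c$ is slowly varying and the convergence is locally uniform. The ratio is $O(t^{-1/2})$ on $(0,1)$, uniformly in small $\delta$ (Bingham, Goldie and Teugels (1987), Chap. 3).

Let $Y^\delta$ be the Gaussian process with $\psi(t)=\omega(t\delta)/c(\delta)$. It is continuous by (5.1) and Dudley's bound, and it satisfies (2.1) as $\delta\to0$. Let $Q(\delta)$ be the variance of the maximizer of $Y^\delta(t)-t^2/2$. This number does not depend on $f$.

**Theorem 5.1.** *Let $K$ satisfy (5.1) and (5.2). Let $f$ have a finite mean and bounded derivatives up to order three. Suppose that $f''(\theta)<0$ and that $\sup_{|x-\theta|>u}f(x)<f(\theta)$ for every $u>0$. Let $n^{-1/5+\epsilon}\le a\le n^{-\epsilon}$ for some $\epsilon>0$, and let $b=a\delta_n$, where $\delta_n\to0$ solves*

$$na^5\delta_n^4f''(\theta)^2=f(\theta)c(\delta_n).$$

*Let $\bar\theta_n=\theta+O(a^2)$ be the maximizer of $Ef_n$. If $Q(\delta_n)\to Q<\infty$, then*

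$$(\theta_n-\bar\theta_n)/b\xrightarrow{W}\mathcal L_Q .$$

*Proof.* Slow variation gives $b=(na)^{-1/4}n^{o(1)}$ and $n^{-1/4-o(1)}\le\delta_n\le n^{-\epsilon}$. Put $Y_n=Y^{\delta_n}$, $R=n^{\epsilon/10}$, and

$$Z_n(t)=\frac{f_n(\bar\theta_n+bt)-f_n(\bar\theta_n)}{|f''(\theta)|b^2}.$$

Taylor's formula gives $\bar\theta_n-\theta=O(a^2)$. It also gives $EZ_n(t)=-t^2/2+o(1)$ uniformly on $[-R,R]$, and $EZ_n\le-R^2/C$ outside this interval.

Use a grid in $t$ of mesh $\exp\{-(\log n)^{2/\gamma}\}$. By (5.1), $Z_n$ oscillates by $o(1)$ in every cell. By Dudley's bound, the largest oscillation of $Y_n$ over the cells in $[-R,R]$ has mean $o(1)$.

The first step is localization. Each $Z_n(t)$ is a sum of independent terms bounded by $C/(nab^2)\le1$, and its variance is at most $C/c(\delta_n)=n^{o(1)}$. By Bernstein's inequality on the grid, $\sup|Z_n-EZ_n|\le n^{o(1)}$ over $|\bar\theta_n+bt|\le2n^2$, with probability tending to one. With probability tending to one all observations lie in $[-n^2,n^2]$, and then $f_n$ is negligible outside $[-2n^2,2n^2]$. So $\hat T_n=(\theta_n-\bar\theta_n)/b$ lies in $[-R,R]$ with probability tending to one.

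The second step is to replace $Z_n$ by a Gaussian process. Let $A_i$ be independent centered vectors in $\mathbb R^p$, and let $B_i$ be independent Gaussian vectors with the same means and covariances. Lindeberg's method applied to $\lambda^{-1}\log\sum_je^{\lambda x_j}$ (Chatterjee (2006); Chernozhukov, Chetverikov and Kato (2013)) gives, for every $u\in\mathbb R^p$,

$$\Big|E\max\Big(u+\sum A_i\Big)-E\max\Big(u+\sum B_i\Big)\Big|\le\frac{\log p}\lambda+C\lambda^2\sum E\big(\|A_i\|_\infty^3+\|B_i\|_\infty^3\big).$$

On the grid in $[-R,R]$, $\log p$ is at most a power of $\log n$. By (5.1) the sum of third moments is at most $Cna(nab^2)^{-3}+n^{-1/2+o(1)}\le n^{-2/5+o(1)}$. With $\lambda=n^{1/10}$ the error tends to zero.

For distinct grid points $s,t\in[-R,R]$,

$$\operatorname{Var}[Z_n(t)-Z_n(s)]=\int[K(x+(t-s)\delta_n)-K(x)]^2\,\frac{f(\bar\theta_n+bs-ax)}{f(\theta)c(\delta_n)}\,dx+O\Big(\frac{R^2(t-s)^2}n\Big).$$

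Subadditivity of $\omega^{1/2}$ gives $\omega(h)\ge h^2/C$ for $h\le1$. Hence the last term is relatively negligible, and so is the part of the integral where $|x|$ exceeds a large power of $\log n$. The variance is therefore $2\psi_n(t-s)[1+O(n^{-\epsilon/2})]$. Since $E\max_{|t|\le R}|Y_n|\le n^{o(1)}$, the Sudakov–Fernique inequality now yields, for bounded Lipschitz $g$,

$$E\max_{|t|\le R}(Z_n+g)-E\max_{|t|\le R}(U_n+g)\to0.\tag{5.3}$$

Finally, let $|h|\le1$ with Lipschitz constant at most 1, and let $s=\pm1/(2\beta)$. When $|T_n|\le R$, a maximizer $t$ of $U_n+sh$ on $[-R,R]$ satisfies $U_n(t)\ge U_n(T_n)-1/\beta$. By (5.3) and Lemma 3.2 with $r=1$,

$$sEh(\hat T_n)\le E\Big[\max_{|t|\le R}(Z_n+sh)-\max_{|t|\le R}Z_n\Big]+o(1)\le sEh(T_n)+|s|\Big(\frac8{\sqrt\beta}+\frac{2C_0}\beta\Big)+o(1).$$

Use both signs and let $\beta\to\infty$. Then $Eh(\hat T_n)-Eh(T_n)\to0$, and Theorem 2.1 completes the proof. ∎

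The hypothesis on $Q(\delta_n)$ can be checked from $\omega$ when $\omega$ is sufficiently regular.

**Theorem 5.2.** *Let $K$ satisfy (5.1), and suppose that*

$$\omega(e^{-u})=e^{-2\varphi(u)}[1+o(\varphi'(u))]\qquad(u\to\infty),$$

*where $\varphi\in C^2$, $\varphi'$ is positive and decreases to $0$, and $(1/\varphi')'\to0$. Then (5.2) holds with $c(e^{-u})=\varphi'(u)e^{-2\varphi(u)}$, and $Q(\delta)\to2$. Hence, for $f$ and $a$ as in Theorem 5.1, $(\theta_n-\bar\theta_n)/b$ converges in law to $\mathcal L_2$, whose even moments begin $2,11,94$.*

*Proof.* Condition (5.2) is immediate. Put $\delta=e^{-u}$, $H=\varphi'(u)$, $R=1/H$ and $u_0=u-\log4R$. The hypotheses give $u_0\to\infty$, $\varphi'(u_0)\sim H$, $\varphi(u)-\varphi(u_0)\to0$, and

$$\int_{u_0}^\infty e^{\varphi(u)-\varphi(w)}dw\le(1+o(1))/H.$$

The last bound follows from $(e^{-\varphi}/\varphi')'=-(1+o(1))e^{-\varphi}$.

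The first step is to bound the maximum. For $t\le2R$,

$$\psi(t)\le\bar\psi(t):=(1+o(1))H^{-1}e^{2\varphi(u)-2\varphi(u-\log t)},$$

where the $o(1)$ does not depend on $t$. Put $s_j^2=\bar\psi(2^{2-j}R)-\bar\psi(2^{1-j}R)$ for $j\ge1$. This sequence decreases because $e^{-2\varphi}$ is convex.

Attach independent $\mathcal N(0,s_j^2)$ variables to the dyadic subintervals of $[-R,R]$ of generation $j$, and sum them over the intervals containing $t$. The resulting tree process has larger increments than $Y^\delta$. Put $\lambda_j=\sqrt{2\log2}/s_j$, and let $M_j$ be the maximum over a subtree that starts with generation $j$. Since $\lambda_j$ increases,

$$\lambda_j^{-1}\log Ee^{\lambda_jM_j}\le s_j\sqrt{2\log2}+\lambda_{j+1}^{-1}\log Ee^{\lambda_{j+1}M_{j+1}}.$$

Also $s_j\le(\sqrt{2\log2}+o(1))e^{\varphi(u)-\varphi(u_0+j\log2)}$. Summing over $j$,

$$E\max_{|t|\le R}Y^\delta\le\sqrt{2\log2}\sum s_j\le(2+o(1))/H.\tag{5.4}$$

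By subadditivity the expected maximum over $|t|\le2^kR$ is at most $C2^k/H$. Markov's inequality on dyadic shells shows that the maximizer of $Y^\delta-t^2/2$ lies outside $[-R,R]$ with probability $O(H)$.

The second step is a dilation. Fix $1<\lambda\le2$. Uniformly in $t\le2R$,

$$\psi(\lambda t)\le[1+(2+o(1))H\log\lambda]\,\psi(t).$$

Let $F(k)=E\max_{|t|\le R}(Y^\delta-kt^2/2)$, and let $T'$ be the maximizer for $k=1$. Substitute $\lambda t$ for $t$ in $F(\lambda^{-2})$ and apply the Sudakov–Fernique inequality and (5.4). This gives

$$\tfrac12(1-\lambda^{-2})ET'^2\le F(\lambda^{-2})-F(1)\le(2+o(1))\log\lambda.$$

Letting $\lambda\downarrow1$ shows that $\limsup ET'^2\le2$. So the unrestricted maximizers are tight, and each limit law has variance at most 2. By Theorem 2.1 that law is $\mathcal L_2$, and $Q(\delta)\to2$. ∎

**Example.** Let $0<p<1$, $A(x)=e^{-|x|^p}$, and

$$K(x)=C\,A(x)(1+\cos e^{|x|}),$$

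with $C$ the normalizing constant. Condition (5.1) holds for $\gamma<p$, as is seen by splitting at $|x|=\frac12\log(1/h)$.

For $x>0$ and $\delta'=e^\delta-1$, the squared increment of $\cos e^x$ is $[1-\cos((2+\delta')e^x)][1-\cos(\delta'e^x)]$. Integration by parts in the variable $e^x$ shows that the first cosine contributes $O(\delta)$. Thus

$$\omega(\delta)=C^2\int_0^\infty A^2(x)(1-\cos e^{x-u})\,dx+O(\delta^p),\qquad u=\log(1/\delta').$$

There is a constant $y_0$ for which $1-\cos e^y-1_{\{y>y_0\}}$ has an antiderivative that is $O(e^{-|y|})$. A second integration by parts gives

$$\omega(e^{-u})=C^2\int_{u+y_0}^\infty e^{-2x^p}dx\cdot[1+O(u^{2p-2})].$$

Define $e^{-2\varphi(u)}$ to be the main term. It is log-convex, $\varphi'\sim pu^{p-1}$, and $(1/\varphi')'\to0$. So Theorem 5.2 applies.

**Proposition 5.1.** *For every $Q\ge2$ there are processes satisfying (2.1) for which $T_n$ converges in law to $\mathcal L_Q$.*

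*Proof.* The example gives processes $Y_n$ with $ET_n^2\to2$. Let $Q>2$, and let $Y^*$ be an independent stationary Gaussian process with covariance $(1-|t|)_+$. Add $\sqrt w\,[Y^*(t/\epsilon)-Y^*(0)]$ to $Y_n$, where $0\le w\le\epsilon^{-1/2}$. Condition (2.1) is preserved whenever $\epsilon=\epsilon_n\to0$.

Fix $n$, take $w=\epsilon^{-1/2}$, and let $\epsilon\to0$. The maxima of $\sqrt w\,Y^*(\cdot/\epsilon)$ over separated intervals of equal length are i.i.d. They have Gumbel fluctuations of order $(w/\log(1/\epsilon))^{1/2}\to\infty$ (Pickands (1969)). So the probability that the maximizer lies in any given bounded interval tends to zero, and its variance exceeds $Q$ for some small $\epsilon_n$.

The law of the maximizer is weakly continuous in $w$ and log-concave, so its variance is continuous in $w$. For large $n$ choose $w$ to make the variance equal to $Q$, and apply Theorem 2.1. ∎

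## 6. Concluding Remarks

If in addition $a\le n^{-1/9-\epsilon}$, then $a^2=o(b)$, and $\bar\theta_n$ may be replaced by $\theta$ in Theorem 5.1. Balancing $a^2$ against $b$ gives a squared error of order $n^{-4/9+o(1)}$. This is the value at $\alpha=2$ of Eddy's formula, which gives $n^{-4/7}$ at $\alpha=0$ and $n^{-1/2}$ at $\alpha=1$. These kernels are therefore of interest for the distribution theory and are not recommended for practice.

Theorem 2.1 reduces the limit law to its variance, but it does not establish tightness or compute that variance. Proposition 5.1 shows that (2.1) alone cannot determine it. The value $Q=2$ is the one predicted by Fyodorov, Le Doussal and Rosso for a logarithmic covariance with a sharp cutoff. It is proved here only for the processes of Theorem 5.2. For any other regularization satisfying (2.1), their prediction for the whole limit law is now equivalent to the single statement $ET_n^2\to2$.
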